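# Near-Optimal Data Reduction for Probit Regression in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Contents:** 1 Introduction · 2 The Probit Loss and Its Relatives · 3 Coresets and Partial Coloring · 4 Concluding Remarks

## 1 Introduction

A coreset is a small weighted subset of the data that preserves the loss of every parameter vector up to a factor $1\pm\epsilon$. Theorem 6 of [Peters, 2021] states, without proof, that $\mu$-complex data admit probit coresets of size $O(\mu d\epsilon^{-2}\log(\omega n))$, where $\omega$ is the largest ratio of two weights. The bound $\tilde O(\mu d^2/\epsilon^2)$ is proved in [Munteanu et al., 2022]. For the logistic loss and the squared ReLU, [Munteanu and Omlor, 2024] obtain $\tilde O(\mu d/\epsilon^2)$.

All these bounds are linear in $\mu$ and quadratic in $1/\epsilon$. The lower bounds of [Woodruff and Yasuda, 2023] and, for logistic loss, [Dexter et al., 2024] support this dependence, but they use growing dimension.

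We show that both exponents can be lowered in every fixed dimension $d\ge2$, and we determine their optimal values. Up to a power of $\log(\mu/\epsilon)$, the worst-case size of a probit coreset is

$$\mu^{\frac{d-2}{d+2}}\;\epsilon^{-\frac{2(d-1)}{d+4}}.$$

For example, $\mu/\epsilon^2$ becomes $\epsilon^{-1/3}$ for $d=2$ and $\mu^{1/5}\epsilon^{-4/7}$ for $d=3$. The coreset is computable in time $O(n\log n)+\operatorname{poly}(\mu/\epsilon)$ (Theorem 5). The lower bound also holds for the bit size of arbitrary summaries (Theorem 1). Both theorems cover logistic regression and $p$-generalized probit regression for every real $p\ge1$ as well, with exponents depending on $p$.

The closest fixed-dimensional results give additive error for homogeneous losses [Matoušek, 1996], [Li et al., 2023], [Siegel, 2023], [Li, 2026]. Our exponent of $\epsilon$ is the one found there. Applied to the squared ReLU with error $\epsilon/\mu$, they give the factor $\mu^{2(d-1)/(d+4)}$. This always exceeds ours and is superlinear for $d>6$.

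## 2 The Probit Loss and Its Relatives

Given observations $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$ with weights $w_i>0$, let $z_i=-(2y_i-1)x_i$. We assume that the $z_i$ span $\mathbb R^d$. The objective is

$$f_w(\beta)=\sum_{i=1}^n w_i\,g(z_i^T\beta),$$

where $g(t)=-\ln\Phi(-t)$ in the probit model. We use only the following properties of $g$.

**Definition 1** (Loss of degree $p$). *Let $p\ge1$. An increasing function $g:\mathbb R\to(0,\infty)$ is a loss of degree $p$ if, for some $c_g,c,C>0$:*

1. *On $[-2,2]$, the derivative $g^{(\lceil p\rceil)}$ exists and is Hölder continuous of order $p+1-\lceil p\rceil$.*
2. *The restrictions of $g$ to the two open half-lines extend holomorphically to the sectors $|\arg(\pm\zeta)|<c$. In the right sector $|g(\zeta)-c_g\zeta^p|\le C(1+|\zeta|)^{1/2}$, and in the left sector $|g(\zeta)|\le Ce^{-c|\zeta|}$.*

The logistic loss $\ln(1+e^t)$ has degree 1. The $p$-generalized probit loss of [Munteanu et al., 2022] is $-\ln\Phi_p(-t)$, where $\Phi_p$ has density proportional to $e^{-|t|^p/p}$. It has degree $p$. Condition 1 follows from the regularity of $|t|^p$. Condition 2 follows by continuity for bounded $\zeta$. For large $\zeta$ it follows from $\Phi_p(t)=1-\Phi_p(-t)$ and the incomplete gamma expansion

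$$\Phi_p(-\zeta)=C\zeta^{1-p}e^{-\zeta^p/p}\big(1+O(|\zeta|^{-p})\big).$$

Ordinary probit regression is the case $p=2$.

**Definition 2** ($\mu$-complexity, [Peters, 2021], [Munteanu et al., 2022]). *Let $F_w(\beta)=\sum_iw_i(z_i^T\beta)_+^p$. The data are $\mu$-complex if $F_w(-\beta)\le\mu F_w(\beta)$ for all $\beta$.*

We fix $d\ge2$ and $g$. The constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $d$ and $g$ and may change between occurrences. The Euclidean norm is $|\cdot|$. We put

$$D=d-1,\qquad q=\frac{d-2}2,\qquad \tau=\frac{d-1}{d+2p},\qquad \nu=\frac q{p+q}=\frac{d-2}{d-2+2p}.$$

## 3 Coresets and Partial Coloring

**Definition 3** (Coreset). *An $\epsilon$-coreset is a weight vector $u\ge0$ with $|f_u(\beta)-f_w(\beta)|\le\epsilon f_w(\beta)$ for all $\beta$. Its size is the number of its nonzero entries.*

Since $f_w(T\beta)/T^p\to c_gF_w(\beta)$ as $T\to\infty$, every $\epsilon$-coreset satisfies

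$$|F_u-F_w|\le\epsilon F_w.\tag{1}$$

In particular, a $\frac12$-coreset of $\mu$-complex data spans $\mathbb R^d$ and is $3\mu$-complex.

### 3.1 Lower Bounds for Coreset Size in Fixed Dimension

Points in convex position underlie the lower bounds of [Munteanu et al., 2018] and [Peters, 2021]. We replace each such point by a flattened grid. We then use harmonic analysis, in the spirit of [Bourgain et al., 1989] and [Li et al., 2023].

**Theorem 1.** *Let $\mu\ge2$ and let $\epsilon>0$ be smaller than a suitable constant. There are $\mu$-complex data for which every $\epsilon$-coreset has size $\gtrsim\mu^\nu\epsilon^{-2\tau}$. Any encoding of $\mu$-complex data that determines $f_w$ everywhere up to a factor $1\pm\epsilon$ needs $\gtrsim\mu^\nu\epsilon^{-2\tau}$ bits in the worst case.*

*Proof.* With sufficiently small constants $c$ and then $c'$, let $\theta=c\mu^{-1/(d-2+2p)}$ and $N=\lfloor c'\epsilon^{-2/(d+2p)}\rfloor$. The grid $\mathcal A=\frac1{ND}\{0,\dots,N-1\}^D$ lies in the unit ball and has $M=N^D\asymp\epsilon^{-2\tau}$ points. The set $6\theta\mathbb Z^{d-2}\cap[0,1]^{d-2}$ consists of $J\asymp\mu^\nu$ centers, with $J=1$ for $d=2$.

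For each center $o$, define affine coordinates on the points $(1,x,y)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$ by

$$T_o(1,x,y)=\Big(\frac{x-o}\theta,\ \frac{2o^Tx-|o|^2-1-y}{\theta^2}\Big).$$

The cluster of $o$ consists of the rows $z\in T_o^{-1}(\mathcal A)$. They have bounded norm, and we give them arbitrary weights in $\{1,2\}$. We add the rows $\pm e_1,\dots,\pm e_d$ with weight $W=CJM/\mu$. For large $C$ we obtain $F_w(-\beta)/F_w(\beta)\le1+\mu/2\le\mu$.

Fix a center $o$. For a unit vector $\omega\in\mathbb R^D$ with $\omega_D\ge\frac12$ and for $|r|\le3$, let $\beta$ represent the affine function $\omega^TT_o-r$. Then $|\beta|\lesssim\theta^{-2}$, and $\beta_1\le-1$ because $\theta$ is small. On a cluster whose center is at distance $\Delta\theta\ge6\theta$ from $o$,

$$z^T\beta\le(\Delta+1)+\tfrac12(-\Delta^2+2\Delta+1)+3<0.$$

Hence $F_w(\beta)\lesssim M+W\theta^{-2p}\lesssim M$.

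Let $u$ be a $4\epsilon$-coreset, and let $\delta_\alpha$, $\alpha\in\mathcal A$, be the entries of $u-w$ on the cluster of $o$. By (1),

$$G_\omega(r):=F_u(\beta)-F_w(\beta)=\sum_\alpha\delta_\alpha(\omega^T\alpha-r)_+^p+E_\omega(r)$$

satisfies $|G_\omega|\lesssim\epsilon M$. Here $E_\omega$ is the contribution of the added rows.

Since $F_u(\beta)\lesssim M$, taking $r=-3$ gives $\sum|\delta_\alpha|\lesssim M$. Likewise, every term of $E_\omega$ is $O(M)$. The only term that depends on $r$ is a multiple of $|\beta_1|^p$. As $|\beta_1|\ge1$, all derivatives of $E_\omega$ of bounded order are $O(M)$.

Let $\chi$ be smooth, supported in $[-3,3]$ and equal to 1 on $[-2,2]$. For $|x|\le1$, $\xi\ge1$ and every fixed $k$, the standard endpoint expansion of Fourier integrals gives

$$\int\chi(r)(x-r)_+^pe^{i\xi r}dr=\Gamma(p+1)(i\xi)^{-p-1}e^{i\xi x}+O(\xi^{-k}).$$

Put $\hat\delta(\zeta)=\sum_\alpha\delta_\alpha e^{i\zeta^T\alpha}$ and take $k\ge p+1+D$. For $\xi\asymp N$ we get

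$$|\hat\delta(\xi\omega)|\lesssim N^{p+1}|\widehat{\chi G_\omega}(\xi)|+1.$$

The cube $2\pi ND([0,1]^{D-1}\times[D,D+1])$ is a period of $\hat\delta$, and each of its points has this form $\xi\omega$. Parseval's identity on the cube, polar coordinates and Plancherel's theorem in $\xi$ yield

$$\sum_\alpha\delta_\alpha^2\lesssim N^{-D}N^{D-1}N^{2p+2}\epsilon^2M^2+1=\epsilon^2N^{d+2p}M+1.$$

By the choice of $N$, and since $\epsilon$ is small, $\sum_\alpha\delta_\alpha^2\le M/100$ for every cluster. A dropped row contributes at least 1, so $u$ has size at least $0.99JM$.

For the second claim, the Gilbert–Varshamov bound gives $2^{cJM}$ vectors in $\{1,2\}^{JM}$ at pairwise Hamming distance greater than $JM/100$. If two had the same encoding, one would be a $4\epsilon$-coreset of the other, contradicting the bound just proved. □

### 3.2 The Partial Coloring Framework

We will repeatedly discard a quarter of the points by means of the following theorem.

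**Theorem 2** ([Lovett and Meka, 2015]). *Let $a_1,\dots,a_k\in\mathbb R^n$ and $c_1,\dots,c_k\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$, and let $\delta>0$ be small. In expected time $\operatorname{poly}(n,k,1/\delta)$ one can find $x\in[-1,1]^n$ such that $|a_j^Tx|\le c_j|a_j|$ for all $j$, and $|x_i|\ge1-\delta$ for at least $n/2$ indices.*

To apply it, we show that all vectors of individual losses are close to one subspace of dimension at most $n/100$. This requires two more tools.

**Theorem 3** ([Haussler, 1995]). *Consider a family of events of VC-dimension at most $D$. If all pairwise symmetric differences have probability at least $\delta$, the family has at most $(C/\delta)^D$ members.*

**Theorem 4** (John, Minkowski; see [Schneider, 2014]). *Let $S\subset\mathbb R^k$ be a convex body, $k\le d$.*

1. *Some affine image of $S$ lies between the centered balls of radii $1/k$ and $1$. If $S=-S$, the map can be chosen linear, and hence $\operatorname{vol}(S)\operatorname{vol}(S^\circ)\asymp1$ for the polar body $S^\circ$.*
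2. *If $o$ is the centroid of $S$, then $o-(x-o)/k\in S$ for all $x\in S$.*

### 3.3 Constructing the Coreset

#### 3.3.1 Bounding the Approximate Rank

We first consider points in the hyperplane $H=\{v\in\mathbb R^d:v_1=1\}$ and functions that vanish on the negative axis.

**Definition 4** (Profile). *A profile is a locally Lipschitz function $h$ that vanishes on $(-\infty,0]$, satisfies $|h'(t)|\le t^{p-1}$ for $t>0$, and has the following property. For each $r>0$ there is a polynomial $T_r$ of degree at most $\lceil p\rceil$ with*

$$|h(t)-T_r(t)|\le|t-r|^{p+1}/r\qquad\text{for }|t-r|\le r/2.$$

A constant multiple of $t_+^p$ is a profile. If $h$ is a profile, so is $h(\sigma t)/\sigma^p$ for every $\sigma>0$.

**Definition 5** (System). *A system consists of finite families $V\subset H$ of points and $B\subset\mathbb R^d$ of queries, positive weights $P$ on both, and a profile $h_\beta$ for each query. Its mass, load and matrix are*

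$$m=P(V)P(B),\qquad\Lambda=\sum_{v,\beta}P(v)P(\beta)(v^T\beta)_+^p,\qquad K(v,\beta)=h_\beta(v^T\beta).$$

*Its cost $\Psi$ is the least number such that, for every real $N>0$, some matrix $K'$ of rank less than $N$ satisfies*

$$\sum_{v,\beta}P(v)P(\beta)\,(K-K')(v,\beta)^2\le\Psi^{1/\tau}N^{1-1/\tau}.$$

A *rectangle* is a subsystem $V'\times B'$. We use three elementary facts.

- **Scaling.** Scaling the mass by $\sigma$ scales $\Psi$ by $\sigma^\tau$. Scaling all queries by $\sigma$, with rescaled profiles, scales $\Psi$ by $\sigma^{2p\tau}$.
- **Normalization.** If $|v^T\beta|\le t$ on $V\times B$, we may assume $|v|\le2$ and $|\beta|\lesssim t$ without changing any value $v^T\beta$. To see this, apply Theorem 4 to $\operatorname{conv}V$ within its affine hull, and make the queries constant in the orthogonal directions of $H$.
- **Subadditivity.** If disjoint rectangles $R$ cover all pairs with $v^T\beta>0$, then $\Psi\le\sum_R\Psi_R$. Indeed, approximate each $R$ with rank less than $N\Psi_R/\sum_{R'}\Psi_{R'}$ and add the ranks and squared errors.

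The next proof adapts the use of crossing distances in [Matoušek, 1996] and [Siegel, 2023].

**Lemma 1.** *If $|v^T\beta|\le t$ on $V\times B$, then $\Psi\lesssim(mt^{2p})^\tau$.*

*Proof.* Assume $t=P(V)=P(B)=1$ and normalize. Fix $\delta\in(0,1]$. Draw a halfspace $\{v:v^T\beta>\xi\}$ in one of two ways, each with probability $\frac12$:

- $\beta$ is a uniform coordinate vector and $\xi$ is uniform in $[-2,2]$;
- $\beta\sim P$ and $\xi$ has density $\delta/(\pi(\delta^2+\xi^2))$.

The events "the halfspace contains $v$" have VC-dimension at most $D$, because $D+1$ halfspaces in $\mathbb R^D$ cannot realize all membership patterns. By Theorem 3, a maximal $\delta$-separated subset of $V$ divides $V$ into $O(\delta^{-D})$ cells. Each $v$ is separated from the representative $\bar v$ of its cell with probability less than $\delta$. The first distribution then gives $\Delta:=|(v-\bar v)^T\beta|\le C_0\delta$ for all $\beta\in B$.

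Put $r=\bar v^T\beta$. On the cell, replace $h_\beta$ by $T_r$ if $r\ge2C_0\delta$, and by the constant $h_\beta(r)$ otherwise. This has rank $O(1)$ per cell. The error is at most $\Delta^{p+1}/r$ if $r\ge 2C_0\delta$, it is $O(\delta^{p-1}\Delta)$ if $|r|<2C_0\delta$, and it is zero otherwise. In every case its square is

$$\lesssim\delta^{2p}\frac{\delta\Delta}{\delta^2+r^2}\lesssim\delta^{2p}\Pr\big[\xi\text{ lies between }v^T\beta\text{ and }r\big],$$

with $\xi$ from the second distribution. Averaging gives squared error $O(\delta^{2p+1})$ at rank $O(\delta^{-D})$. Since $(2p+1)/D=1/\tau-1$, this handles all large $N$. For bounded $N$, take $K'=0$. □

#### 3.3.2 Covering by Macbeath Regions

Lemma 1 ignores the load. To exploit a small load, we cover both points and queries by Macbeath regions. Estimate (3) below, and the idea of proving it by polarity, are a conic version of the volume-sensitive count in [Arya et al., 2022].

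**Lemma 2.** *Suppose $|v|\le2$, $|\beta|=1$ and $v^T\beta\le s$ on $V\times B$, where $0<s\le4$. The pairs with $v^T\beta>0$ are covered by disjoint rectangles on which $|v^T\beta|\lesssim s$. These rectangles form classes $\mathcal R_0,\mathcal R_1,\dots$ with*

$$|\mathcal R_j|\lesssim2^{-j}s^{-q},\qquad\sum_{R\in\mathcal R_j}\sqrt{m_R}\lesssim2^j\sqrt m.$$

*Proof.* For $s>1/12$ one rectangle suffices. Otherwise represent each query by $\gamma=6se_1-\beta$. Then $\frac12\le|\gamma|\le\frac32$ and $v^T\gamma=6s-v^T\beta\ge5s$.

Let $\mathcal C$ be the closed convex cone generated by the balls of radius $s$ around the points. Its dual $\mathcal C^*$ contains the ball of radius $s$ around each $\gamma$, since $5s-2s-\frac32s-s^2>0$. The following definitions and estimates therefore apply equally to the points in $\mathcal C$ and to the queries in $\mathcal C^*$.

Write $x\preceq y$ if $y-x$ lies in the relevant cone. For an interior point $v$, put

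$$S(v)=\{x:-v\preceq x\preceq v\},\qquad M(v)=v+\tfrac13S(v),\qquad[v]=\operatorname{vol}S(v).$$

If $M(v)$ meets $M(v')$, then $v\preceq2v'$ and $v'\preceq2v$. Choose a maximal set of *centers* in $V$ with disjoint regions $M(v)$. Assign every point to a center whose region meets its own. Do the same for the queries. Passing to centers changes $v^T\gamma$ by a factor of at most 4.

Call two centers $v,\gamma$ adjacent if $v^T\gamma\le24s$. Every pair with $v^T\beta>0$ lies in adjacent cells, and $|v^T\beta|\le90s$ on adjacent cells.

*Degrees.* If $v$ is adjacent to $\gamma$, $x\in M(v)$ and $\xi\in S(\gamma)$, then $|x^T\xi|\le x^T\gamma\le32s$. Thus $M(v)\subset32s\,S(\gamma)^\circ$. Disjointness and Theorem 4 give

$$\sum_{v\text{ adjacent to }\gamma}[v]\lesssim s^d/[\gamma].\tag2$$

*Counting.* We claim that, for every $u>0$,

$$\#\{\text{centers }v:[v]\le u\}\lesssim us^{1-d}.\tag3$$

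Let $v^\sharp$ be the centroid of $\Sigma=\{\xi\in\mathcal C^*:v^T\xi=s\}$. Theorem 4 gives $\xi\preceq dv^\sharp$ for all $\xi\in\Sigma$. Consequently

$$sS(v)^\circ=\operatorname{conv}(\pm\Sigma)\subset dS(v^\sharp),\qquad x\preceq\tfrac ds(x^Tv^\sharp)\,v\quad(x\in\mathcal C),$$

where the second relation is checked by pairing with $\xi\in\Sigma$. The first relation yields $[v^\sharp]\gtrsim s^d/[v]$.

The regions $M(v^\sharp)$ have bounded overlap. Indeed, if $M(v^\sharp)$ meets $M(v'^\sharp)$, the second relation gives $v'\preceq2dv$ and $v\preceq2dv'$. Then $M(v')\subset3dS(v)$ and $[v']\gtrsim[v]$, which is possible for only $O(1)$ centers $v'$.

Every $\xi\in M(v^\sharp)$ satisfies $s|\xi|\le v^T\xi\le4s/3$. So $|\xi|\le2$, and $\xi$ is within $3s$ of the hyperplane $v^\perp$, which misses the interior of $\mathcal C^*$. All regions $M(v^\sharp)$ thus lie in the inner $3s$-shell of the convex body $\mathcal C^*\cap\{|\xi|\le2\}$. This shell has volume $O(s)$, which proves (3).

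*Rectangles.* The level of a center $v$ is the least $j\ge0$ with $[v]\ge2^{-j}s^{d/2}$. Assign each adjacent pair to its member of higher level, breaking ties arbitrarily. For each center of level $j$ that receives a pair, put into $\mathcal R_j$ the product of its cell with the union of its assigned neighbors' cells.

Such a center has $[v]\lesssim2^{-j}s^{d/2}$, by definition if $j\ge1$ and by (2) if $j=0$. Hence (3) bounds $|\mathcal R_j|$ as required. By (2), a cell of level at most $j$ is a neighbor in $O(4^j)$ rectangles of $\mathcal R_j$. Cauchy–Schwarz, applied separately to point centers and query centers, gives the bound on $\sum\sqrt{m_R}$. □

**Lemma 3.** *Let $V\subset H$ be weighted points of norm at most 2. Let $B$ be any set of unit vectors with $\sum_vP(v)(v^T\beta)_+^p\le\lambda$ for all $\beta\in B$. Then, for $s>0$,*

$$P\{v:\sup_{\beta\in B}v^T\beta>s\}\lesssim\lambda s^{-p-q}.$$

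*Proof.* Consider the points whose supremum lies in $(t/2,t]$, where $t\le4$. Choose for each a witness $\beta_v$ with $v^T\beta_v>t/2$. Lemma 2, applied to these points and witnesses, gives $O(t^{-q})$ rectangles.

By normalization, the points of each rectangle split into $O(1)$ parts on which every query of that rectangle varies by at most $t/4$. In the rectangle containing $(v,\beta_v)$, the query $\beta_v$ exceeds $t/4$ on the whole part containing $v$. That part has weight at most $\lambda(4/t)^p$. The points considered therefore have weight $O(\lambda t^{-p-q})$. Sum over $t=2s,4s,\dots$. □

#### 3.3.3 Bounding the Dependence on $\mu$

Put $b=(\nu-\tau)_+$, $b'=(\tau-\nu)_+$ and $a=\tau-b$. Then $a>0$ and $a+b'=2\tau-\nu$. We also have $1-a-4b>0$. This is clear if $b=0$, and otherwise

$$1-a-4b=\frac{6p}{d+2p-2}-\frac{4p+2}{d+2p}>0.$$

Let $A(\lambda)$ be the least number such that all systems with $|v^T\beta|\le t$ satisfy

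$$\Psi\le A(\lambda)\,m^b\,t^{p(\tau+b)}(\Lambda+\lambda mt^p)^a.\tag4$$

This inequality is invariant under scaling. The function $A$ is nonincreasing, and $A(\lambda)\lesssim\lambda^{-a}$ by Lemma 1.

**Lemma 4.** *Under the assumptions of Lemma 2, with $m\le1$, every $\lambda>0$ satisfies*

$$\Psi\lesssim A(\lambda)\,s^{(p+q)b'}(\Lambda+\lambda s^p)^a.$$

*Proof.* Apply (4) to each rectangle, and then Hölder's inequality:

$$\sum_{R\in\mathcal R_j}\Psi_R\lesssim A(\lambda)s^{p(\tau+b)}\Big(\sum_{R\in\mathcal R_j}\sqrt{m_R}\Big)^{2b}(\Lambda+\lambda s^p)^a\,|\mathcal R_j|^{1-a-2b}.$$

By Lemma 2, the dependence on $j$ is at most $2^{-j(1-a-4b)}$, which is summable. The exponent of $s$ is $p(\tau+b)-q(1-\tau-b)=(p+q)b'$. □

**Lemma 5.** *For $0<\lambda\le1$, we have $A(\lambda)\lesssim\log^C(2/\lambda)$.*

*Proof.* Take a system with $t=P(V)=P(B)=1$, and put $\lambda_1=\Lambda+\lambda$. If $\lambda_1\ge1$, Lemma 1 gives $\Psi\lesssim\lambda_1^a$. Assume $\lambda_1<1$.

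Normalize, and divide all queries by a constant so that $|\beta|\le1$. Drop zero queries. Replace each remaining $\beta$ by $\beta/|\beta|$, rescale its profile, and multiply its weight by $|\beta|^{2p}$. These steps change $\Psi$ by a constant factor and increase neither the weights nor the load.

Let $s=\lambda_1^{1/(4p+2q)}$ and $\lambda'=\lambda_1/s^p$. Define

$$B'=\Big\{\beta:\sum_vP(v)(v^T\beta)_+^p\le\sqrt{\lambda_1}\Big\},\qquad V'=\{v:v^T\beta\le s\text{ for all }\beta\in B'\}.$$

Markov's inequality gives $P(B\setminus B')\le\sqrt{\lambda_1}\le s^p$, and Lemma 3 gives $P(V\setminus V')\lesssim s^p$. By (4), the rectangles $V\times(B\setminus B')$ and $(V\setminus V')\times B'$ have cost $O(A(\lambda')\lambda_1^a)$. Lemma 4 gives the same bound for $V'\times B'$.

Since $\lambda'\ge\lambda^{1-c}$ with $c=p/(4p+2q)$, we obtain

$$A(\lambda)\le C\max\{1,A(\lambda^{1-c})\}.$$

After $O(\log\log(4/\lambda))$ iterations the argument is at least $\frac12$, where $A\lesssim1$. □

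From now on, let

$$\eta=(\mu^\nu/n)^{1/(2\tau)},\qquad Q=(2\mu n)^{C_1},\qquad L=\lceil\log_2Q\rceil,$$

where $C_1$ is a large constant. In particular, $\sqrt{n/Q}\le\eta/\mu$.

**Lemma 6.** *Take at most $n$ points $v_i\in H$ with $|v_i|\lesssim1$, weights $c_i>0$ of sum $\sigma$, and $\kappa\in(0,1)$. There is a subspace $U$ of dimension at most $\kappa n$ such that, for all $\beta$ and all profiles $h$,*

$$\operatorname{dist}\big((c_ih(v_i^T\beta))_i,U\big)\lesssim(L/\kappa)^C\eta\Big(\sum_ic_i(v_i^T\beta)_+^p+\frac{\sigma|\beta|^p}\mu\Big).$$

*Proof.* By rescaling, assume $|v_i|\le2$ and $\sigma=|\beta|=1$. Fewer than $\kappa n/2$ indices have $c_i>2/(\kappa n)$, and we put their coordinate vectors into $U$. Coordinates with $c_i\le1/Q$ are approximated by zero, with error $O(\eta/\mu)$. The rest form $O(L)$ groups with $c_i\in[\bar c,2\bar c)$, where $\bar cn\le2/\kappa$.

Fix a group, give its points weight $P=1/n$, and write $\bar F(\beta)=\frac1n\sum_i(v_i^T\beta)_+^p$. Fix one of the $O(L)$ values $\lambda=2^j/\mu\le2^{p+1}$ with $j\ge0$. Let $B_\lambda$ be the set of unit vectors with $\bar F\le\lambda$, and let $N=c\kappa n/L^2$.

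By Lemma 3, after removing at most $N$ points we have, for all $\beta\in B_\lambda$,

$$v_i^T\beta\le s:=\min\{2,(C\lambda n/N)^{1/(p+q)}\}.$$

Put the coordinate vectors of the removed points into $U$. On the remaining points, let $\varphi_{\beta,h}=(h(v_i^T\beta))_i$.

Consider any finitely supported distribution on pairs $(\beta,h)$ with $\beta\in B_\lambda$. Lemma 4 with parameter $1/\mu$, together with Lemma 5, gives

$$\Psi\lesssim(L/\kappa)^C\lambda^{a+b'}\le(L/\kappa)^C\lambda^{2\tau}\mu^\nu.$$

So some subspace $W$ of dimension less than $N$ satisfies

$$\mathbb E\operatorname{dist}(\varphi_{\beta,h},W)^2\le n\Psi^{1/\tau}N^{1-1/\tau}\le\delta^2,\qquad\delta:=C(L/\kappa)^C\eta\,n\lambda.$$

The projection onto $W^\perp$ lies in the compact convex set of symmetric matrices

$$\mathcal X_N=\{X:0\preceq X\preceq I,\ \operatorname{tr}(I-X)\le N\}.$$

Apply the minimax theorem to finite families of pairs and then use compactness. This gives one $X\in\mathcal X_N$ with $\varphi_{\beta,h}^TX\varphi_{\beta,h}\le\delta^2$ for all pairs. The eigenvectors of $X$ with eigenvalue below $\frac12$ span a space of dimension at most $2N$, which is within $\sqrt2\delta$ of every $\varphi_{\beta,h}$.

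Multiply coordinate $i$ of this space by $c_i$ and add the result to $U$. Every unit $\beta$ lies in some $B_\lambda$ with $\lambda\le2(\bar F(\beta)+1/\mu)$. Its error on the group is therefore $O((L/\kappa)^C\eta\,\bar cn(\bar F(\beta)+1/\mu))$. Summing over groups proves the error bound. The total dimension is $\kappa n/2+O(L^2N)\le\kappa n$. □

#### 3.3.4 Returning to the Probit Loss

The loss $g$ is not homogeneous and does not vanish on the negative axis. We therefore express it through shifted profiles.

**Lemma 7.**

1. *If $t\ne0$ is real and $|\zeta-t|\le c|t|/L^2$, then $|g(\zeta)|\lesssim g(t)+1/Q$.*
2. *There are $O(L^3)$ profiles $h_j$, shifts $0\le t_j\lesssim L$ and coefficients $0\le\alpha_j\lesssim L^C$ such that, for all real $t$,*

$$\Big|g(t)-\sum_j\alpha_jh_j(t+t_j)\Big|\lesssim\frac1Q,\qquad\alpha_j(t+t_j)_+^p\lesssim L^C\Big(g(t)+\frac1Q\Big).$$

*Proof.* For $t\ge-1$, part 1 follows from $g(t)\asymp1+|t|^p$. For $t<-1$, the function $g$ is holomorphic and bounded on a disc of radius $2c'|t|$ around $t$. Its Taylor polynomial of degree $L$ has error $O(1/Q)$ on the disc of half that radius. By monotonicity of $g$, this polynomial is $O(g(t)+1/Q)$ on $[t-c'|t|,t]$. By Bernstein's ellipse inequality, a polynomial of degree $L$ exceeds its maximum on a segment of length $l$ by at most a constant factor within distance $l/L^2$ of that segment. This proves part 1.

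For part 2, let $\chi$ be smooth, zero on $(-\infty,-2]$ and one on $[-1,\infty)$. Then $(g\chi)(t-2)$ is a constant multiple of a profile. For bounded $t$ this follows from Definition 1 and Taylor's theorem. For large $t$ it follows from the Cauchy estimates $|g^{(k)}(t)|\lesssim t^{p-k}$. This is the term with $t_0=2$.

Cut $g(1-\chi)$ by a smooth partition of unity into pieces supported on intervals $[-t_j,-t_j+c/(2L^2)]$ with $t_j\ge1$. Discard the pieces to the left of $-CL$, which costs $O(1/Q)$. By part 1 and Cauchy's estimates, the derivatives of piece $j$ up to order $\lceil p\rceil+1$ are $O(L^C(g(-t_j)+1/Q))$. By Taylor's theorem, the piece equals $\alpha_jh_j(t+t_j)$ for a profile $h_j$ and some $\alpha_j$ of this size.

Finally, for $t>-t_j$ we have $g(-t_j)\le\min\{g(t),g(0)\}$ and $(t+t_j)^p\lesssim L^p+t_+^p$. Since $t_+^p\lesssim g(t)$, the last inequality of the lemma follows. □

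We call the data *normalized* if $\sum_iw_i=1$ and $\sum_iw_i|z_i^T\beta|^p\asymp|\beta|^p$. A change of basis achieving this can be computed in time $O(n\log n)$ [Dasgupta et al., 2009]. Normalized $\mu$-complex data satisfy

$$\sum_iw_i(1+|z_i|)^p\lesssim1,\qquad f_w(\beta)\gtrsim(1+|\beta|^p)/\mu.\tag5$$

For the second bound, note that $f_w\gtrsim F_w\gtrsim|\beta|^p/\mu$. Moreover, if $|\beta|\le1$, at least half of the weight has $z_i^T\beta\ge-C$, so $f_w(\beta)\gtrsim1$.

**Lemma 8.** *For $\mu$-complex data with $n\ge200$, let $\ell(\beta)=(w_ig(z_i^T\beta))_i/f_w(\beta)$. Some subspace $U\subset\mathbb R^n$ of dimension at most $n/100$ satisfies $\operatorname{dist}(\ell(\beta),U)\lesssim L^C\eta$ for all $\beta$.*

*Proof.* Normalize the data. We approximate the vector $f_w(\beta)\ell(\beta)$. By (5), errors of $O(L^CQ^{-1/2}(1+|\beta|^p))$ per coordinate are negligible.

Write $z_i=\rho_iv_i$ with $\rho_i=\|z_i\|_\infty$ and $\|v_i\|_\infty=1$. We treat the $2d$ facets of the cube separately, so after a signed permutation of coordinates we may assume $v_i\in H$. Every application of Lemma 6 uses $\kappa=c/L^4$.

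*Rows with $\rho_i\le1/Q$.* Since $|g(t)-g(0)|\lesssim|t|+|t|^p$, we may replace their losses by $w_ig(0)$. This requires one dimension in total.

*Rows with $\rho_i\ge Q$.* Here $w_i\lesssim\rho_i^{-p}$. Replacing $g$ by $c_gt_+^p$ costs $O(w_i(1+\rho_i|\beta|)^{1/2})$ per coordinate, which is negligible. Apply Lemma 6 with $c_i=w_i\rho_i^p$.

*Remaining rows.* Divide them into $O(L^3)$ shells $\rho\le\rho_i<\rho(1+c/L^2)$, and fix a shell. The function $r\mapsto g(rv_i^T\beta)$ is holomorphic and $O(1+\rho^p|\beta|^p)$ on the disc $|r-\rho|<c'\rho$. Interpolate it at $L$ Chebyshev nodes $r_k$ of the shell. The Lagrange polynomials $l_k$ are $O(L)$ on the shell, and Cauchy's estimates give

$$g(z_i^T\beta)=\sum_kl_k(\rho_i)\,g(r_kv_i^T\beta)+O\big((C/L^2)^L(1+\rho^p|\beta|^p)\big).$$

After multiplication by $w_i$, the remainder is negligible. By Lemma 7, we may further replace $g(r_kv_i^T\beta)$ by $\sum_j\alpha_jh_j(v_i^T\beta_{jk})$, where $\beta_{jk}=r_k\beta+t_je_1$.

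Let $U_0$ be the subspace from Lemma 6 for this shell, with $c_i=w_i$. Add the $L$ spaces $\operatorname{diag}(l_k(\rho_i))U_0$ to $U$. The shell has weight $\sigma\lesssim\min\{1,\rho^{-p}\}$, so $\sigma|\beta_{jk}|^p\lesssim|\beta|^p+L^p$. The two parts of Lemma 7 give

$$\alpha_j(v_i^T\beta_{jk})_+^p\lesssim L^C\big(g(z_i^T\beta)+1/Q\big).$$

By Lemma 6 and (5), each pair $(j,k)$ thus contributes error $O(L^C\eta f_w(\beta))$.

Sum over all pairs, shells and facets. The total dimension is $1+O(L^4\kappa n)\le n/100$. □

#### 3.3.5 An Iterative Algorithm

Running times count real arithmetic operations and evaluations of $g$.

**Theorem 5.** *Fix $d\ge2$ and a loss of degree $p\ge1$. Given $n$ weighted $\mu$-complex observations, the bound $\mu$ and $\epsilon\in(0,\frac12)$, one can compute an $\epsilon$-coreset of size*

$$O\Big(\mu^{\frac{d-2}{d-2+2p}}\;\epsilon^{-\frac{2(d-1)}{d+2p}}\,\log^C(\mu/\epsilon)\Big)$$

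*in expected time $O(n\log n)+(\mu/\epsilon)^{O(1)}$. For probit regression, $p=2$.*

*Proof.* We begin with a continuity estimate. The remainder $r(t)=g(t)-c_gt_+^p$ satisfies $|r(t)|\lesssim(1+|t|)^{1/2}$. By Cauchy's estimates, also $|r'(t)|\lesssim(1+|t|)^{-1/2}$ for $t\neq0$. Hence, on $(0,1]\times[-1,1]$, the function $G(\sigma,t)=\sigma^pg(t/\sigma)$ has $|\partial_tG|\lesssim1$ and $|\partial_\sigma G|\lesssim\sigma^{-1/2}$. With $\hat z=z/(1+|z|)$ and $\hat\beta=\beta/(1+|\beta|)$, it follows that

$$\frac{g(z^T\beta)}{(1+|z|)^p(1+|\beta|)^p}=G\big((1-|\hat z|)(1-|\hat\beta|),\ \hat z^T\hat\beta\big)\tag6$$

is Hölder continuous of order $\frac12$ in $(\hat z,\hat\beta)$.

*Preprocessing.* Normalize the data and sort the $\hat z_i$ into a grid of mesh $(c\epsilon/\mu)^2$. Keep one row of each nonempty cell, and choose its weight to preserve the cell's sum of $w_i(1+|z_i|)^p$. By (5) and (6), this is an $\epsilon/4$-coreset of size $(\mu/\epsilon)^{O(1)}$.

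*One round.* Suppose the current data are a $\frac12$-coreset of the input, now with $n$ rows. They are $3\mu$-complex, so the preceding lemmas apply with $3\mu$ in place of $\mu$, and $L\lesssim\log(\mu/\epsilon)$. Normalize them. By (5) and (6), a grid in $\hat\beta$ gives a set $\mathcal N$ of $Q^{O(1)}$ vectors $\ell(\beta)$ that approximates every $\ell(\beta)$ within $1/Q$ in the $\ell_1$ norm.

Minimize $\max_{\ell\in\mathcal N}\ell^TX\ell$ over $X\in\mathcal X_{n/100}$. This semidefinite program has value $O(L^C\eta^2)$ by Lemma 8, and inverse polynomial accuracy suffices. As in Lemma 6, its solution yields a subspace $U$ of dimension at most $n/32$ that is within $O(L^C\eta)$ of every $\ell\in\mathcal N$.

Apply Theorem 2 with $\delta=1/Q$ to the following vectors:

- a basis of $U$, with threshold $0$;
- the projections of the members of $\mathcal N$ onto $U^\perp$, with threshold $4\sqrt{\ln|\mathcal N|}$.

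The resulting $x$ satisfies $|x^T\ell(\beta)|\lesssim L^C\eta$ for all $\beta$. After a possible change of sign, at least $n/4$ coordinates have $x_i\le-1+\delta$. Delete these rows and give the others weight $w_i(1+x_i)$. The objective changes by a relative error of at most $|x^T\ell(\beta)|+\delta\lesssim L^C\eta$.

*Iteration.* Repeat until at most $k=C_2\mu^\nu\epsilon^{-2\tau}\log_2^{C_2}(\mu/\epsilon)$ rows remain. The sizes decrease geometrically, so the relative errors sum to

$$O\big(\log^C(\mu/\epsilon)\,(\mu^\nu/k)^{1/(2\tau)}\big),$$

which is at most $\epsilon/4$ for large $C_2$. By induction, every intermediate dataset is an $\epsilon$-coreset of the input, which also justifies the assumption of each round. There are $O(\log(\mu/\epsilon))$ rounds, each taking expected time $(\mu/\epsilon)^{O(1)}$. □

## 4 Concluding Remarks

Theorems 1 and 5 determine the exponents of $\mu$ and $\epsilon$ in every fixed dimension $d\ge2$. The size depends neither on $n$ nor on the spread of the weights.

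Two limitations remain. First, the bounds differ by a power of $\log(\mu/\epsilon)$. Second, this power, the leading constant and the exponent of the running time depend on $d$. We therefore claim no improvement when $d$ grows like $\log(\mu/\epsilon)$ or faster.
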